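\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{ex}[theo]{Example}
\newtheorem{rem}[theo]{Remark}
\newcommand{\proof}{\noindent{\bf Proof :} }
\newcommand{\qed}{\hfill\rule{1.6mm}{1.6mm}\medskip}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\va}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\title{The Wonham filter driven by its innovation can be chaotic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Marginalized simulation of a switching diffusion runs the Wonham
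filter with its innovation as the input. We ask whether the filter, run in this
way, still forgets its initial condition, and show that it need not. There is a
reversible chain with 36 modes, constant positive rates and constant vector
drifts for which the resulting flow has a positive Lyapunov exponent. For this
model the stationary filter is not a function of its innovations.
\end{abstract}

\section{Introduction}
A switching diffusion can be simulated without sampling its mode. We recall
how, in the case of constant coefficients. Let $\theta(t)$ be a Markov chain on
$\MM=\{1,\ldots,m\}$ with rate matrix $\Lambda=(\lambda_{ij})$, let $b$ be a
$d\times m$ matrix with columns $b_i$, and let
\begin{equation}\label{model}
dX(t)=b_{\theta(t)}\,dt+dV(t),
\end{equation}
where $V$ is a Wiener process independent of $\theta$. The Wonham filter
$\pi(t)$ is the law of $\theta(t)$ given the past of $X$. It satisfies
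\begin{align}
dX(t)&=b\pi(t)\,dt+dW(t),\label{obs}\\
d\pi(t)&=\Lambda^*\pi(t)\,dt+S(\pi(t))\,b^*dW(t),\qquad S(p):=D(p)-pp^*.
\label{flow}
\end{align}
Here $*$ denotes transposition, $D(p)$ is the diagonal matrix with diagonal
$p$, and the innovation $W$ is a Wiener process. Goswami and Le Gland \cite{GL}
propose to draw $W$ and solve \eqref{obs}--\eqref{flow}. They show that this
does not increase the asymptotic variance of multilevel splitting.

This use of the filter exchanges its input and its output: $W$ is given and $X$
is computed. It is therefore natural to ask whether two solutions of
\eqref{flow}, with the same $W$ and different initial values, approach each
other. The answer governs the long-time behaviour of common random numbers and
pathwise derivatives in the marginalized simulation. For \eqref{model} itself
there is no difficulty, as two copies of an irreducible finite chain can be made
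to merge.

The literature on filter stability compares solutions with the same $X$. When
all rates are positive, these approach each other at a deterministic
exponential rate; see \cite{AZ}, \cite{BCL} and \cite{CF}. Solutions with the
same $W$ produce different $X$, so those results do not apply. The literature on
the innovations problem, for instance \cite{AM} and \cite{HL}, shows that $W$
determines $X$ when observation starts at a finite time with a known prior. Our
question is tied to the same problem with an infinite past. Information can be
lost in such a limit, as in the examples of Tsirelson \cite{TS} and van Handel
\cite{VH}, which use a path-dependent drift and an infinite-dimensional signal
respectively. The closest work we know is that of Habib, Jacobs and Shizume
\cite{HJS}. They hold the innovation fixed and find numerically a positive
Lyapunov exponent for an observed quantum Duffing oscillator. They also argue
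that a well localized filter of a chaotic classical system inherits its
exponent, and they leave non-localized classical filters open. A finite chain
has no exponent to pass on, and we know of no earlier study of this case.

We prove that the answer can be negative. For a nonempty open set of models
with $m=36$ and $d=42$, containing a reversible model with all rates positive,
every infinitesimal perturbation of every initial value of \eqref{flow} grows
exponentially, almost surely. Distinct solutions do not merge in mean square,
and the stationary filter is not measurable with respect to its innovations.
The model is obtained through compactness arguments, so its parameters and its
exponent are not explicit.

The construction has two parts. A horseshoe argument gives a six-mode filter
which amplifies perturbations in the mean, possibly only through rare bursts. We
then add a slow, weakly observed chain. Its filter stores the outcome of each
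burst as an almost isotropic kick in five dimensions, and such kicks increase
the logarithm of a norm on average. Two known ideas lie behind this. Rare bursts
can dominate the exponent of a weakly coupled neutral direction, as found by
Derrida and Hilhorst \cite{DH} for positive $2\times2$ matrices. Isotropic noise
separates points in high dimension, as in \cite{LJ} and \cite{BH}.

Section 2 collects properties of the flow of \eqref{flow}. The six-mode model is
built in Section 3. Section 4 studies a linear system which describes the kicks.
In Section 5 we add the slow chain and prove the main result, Theorem
\ref{main}. Section 6 discusses its scope.

\section{Stochastic Flow of the Wonham Filter}
Let $\PP$ be the simplex of probability vectors and
$\TT:=\{v\in\RR^m:\sum_i v^i=0\}$. We write $\|\cdot\|_s$ for the norm in $L^s$,
and $c,C$ for positive constants which may change from line to line. A model
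$(\Lambda,b)$ is called \emph{regular} if $\lambda_{ij}>0$ for all $i\ne j$ and
$b$ is injective on $\TT$.

Let $\va_t(p)$ be the solution of \eqref{flow} started at $p\in\PP$. By It\^o's
formula, $\pi^i$ is proportional to $e^{b_i\cdot W}\rho_i$, where
\begin{equation}\label{ode}
\dot\rho_i=\sum_j\lambda_{ji}e^{(b_j-b_i)\cdot W}\rho_j
-\tfrac12|b_i-b\pi|^2\rho_i,\qquad \rho(0)=p.
\end{equation}
Thus $\va_t(p)$ is defined path by path and is smooth in $(p,\Lambda,b)$. Put
$S'_p(v):=D(v)-vp^*-pv^*$ and, for $v\in\TT$,
\begin{equation}\label{lin}
d\UU\,v:=\Lambda^*v\,dt+S'_{\pi}(v)b^*dW,\qquad
d\cA:=d\UU-S(\pi)b^*b\,dt .
\end{equation}
The derivative $U_t=U_t(p)$ of $\va_t$ solves $dU=d\UU\,U$. The derivative $A_t$
of the filter with $X$ held fixed solves $dA=d\cA\,A$.

We use freely that the fundamental matrix of a linear SDE with bounded
coefficients, and its inverse, have all moments on bounded time intervals. In
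particular $U_t^{\pm1}$ is continuous in $(p,\Lambda,b)$ in every $L^s$. In a
regular model the drift of $\pi^i$ is at least $c-C\pi^i$ and its diffusion
coefficient is $O(\pi^i)$. By variation of constants, $\pi(t)$ is then interior
for $t>0$, and $\sup_{1/2\le t\le1}1/\pi^i(t)$ has all moments bounded uniformly
in $p$.

The first lemma is the known contraction of \cite{AZ} and
\cite[Theorem 2.2]{CF}. We include the short argument.

\begin{lem}\label{contract}
For a regular model put $\omega:=2\min_{i\neq j}\sqrt{\lambda_{ij}\lambda_{ji}}$.
Two filters driven by the same $X$ satisfy
$|\pi(t)-\tilde\pi(t)|\le Ce^{-\omega t}$. Moreover
$|A_t|\le\Theta e^{-\omega t}$, where $\Theta$ is $\FF^W_1$-measurable and has
all moments bounded uniformly in $p$.
\end{lem}
\proof Up to a term independent of $i$, the process
$u_i=\log(\tilde\pi^i/\pi^i)$ satisfies
$\dot u_i=\sum_j\lambda_{ji}(\pi^j/\pi^i)(e^{u_j-u_i}-1)$. Keep only the terms
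linking a maximal and a minimal coordinate. Then $H=\max u-\min u$ satisfies
$\dot H\le-2\omega\sinh(H/2)$. Hence $H(1)\le C$ and
$H(t)\le H(1)e^{-\omega(t-1)}$ for $t\ge1$. This gives the first claim. Letting
$\tilde\pi(0)\to p$, it also gives
$|A_t|\le Ce^{-\omega t}|A_1|/\min_i\pi^i(1)$ for $t\ge1$. \qed

\begin{lem}\label{irred}
For a regular model let $F_n(p):=\max_{|v|=1}E|U_n(p)v|$. If $\sup_pF_n(p)$ is
unbounded in $n$, then $\inf_{p,|v|=1}E|U_n(p)v|>1$ for some $n$.
\end{lem}
\proof Consider $\ell=\log\pi$ modulo constant vectors. It solves
$d\ell=f(\ell)dt+b^*dW$ with $f$ smooth, and the noise is nondegenerate. Writing
a tangent vector as $v=S(\pi)u$, we have
\begin{equation}\label{uode}
\dot u_i=\sum_j\lambda_{ji}\frac{\pi^j}{\pi^i}(u_j-u_i)+(b^*bS(\pi)u)_i .
\end{equation}
So $U_1$ is a continuous function of the path of $\ell$.

Fix interior points $p,p'$ and $v\ne0$. We claim that the vectors $U_1v$, taken
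over all paths from $p$ to $p'$, span $\TT$. Take one such path and precede it
by a loop which rests for a time $\epsilon^2$ at the point with
$\pi^i=\epsilon^3$ and $\pi^l=\epsilon$ for $l\ne i,j$, and which travels there
and back arbitrarily fast. As $\epsilon\to0$, the effect of the loop in
\eqref{uode} is to replace $u_i$ by $u_j$ and to leave the other coordinates
unchanged. Since $u$ is not constant, for each $i$ we can choose $j$ with
$u_j\ne u_i$. These changes span all directions, and the claim follows.

By Girsanov's theorem, for a seminorm $\phi$ on $\TT$,
\[
E[\phi(U_1(p)v);\ \pi(1)\in dp']=J(p,v,p',\phi)\,dp',
\]
where $J$ is the integral of $\phi(U_1v)$, times a positive density, over a
Brownian bridge. The integrand is continuous in probability in the parameters,
so $J$ is lower semicontinuous by Fatou's lemma. It is positive for $\phi\ne0$,
by the claim and the full support of the bridge. Hence $J\ge c$ when $p,p'$ range
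over a compact interior set, $|v|=1$ and $\max_{|v'|=1}\phi(v')=1$. We use one
unit of time to enter such a set, and then take $\phi(v')=E|U_n(p')v'|$. For
every compact interior $K$ this yields
\begin{equation}\label{lower}
\inf_{p,|v|=1}E|U_{n+2}(p)v|\ge c_K\int_KF_n(p')\,dp' .
\end{equation}

Now choose $K$ and $C_0$ so that the event
$O=\{|U_1|\le C_0,\ \pi(t)\in K\text{ for }\frac12\le t\le1\}$ satisfies
$E[|U_1|;O^c]\le\frac12$ for all $p$. On $O$ the law of $\pi(1)$ has a bounded
density, by ellipticity. Therefore
$\sup F_{n+1}\le C\int_KF_n+\frac12\sup F_n$. So $\int_KF_n$ is unbounded, and
\eqref{lower} completes the proof. \qed

The next criterion is of a standard kind; compare \cite{BS}.

\begin{lem}\label{crit}
Let $v(t)=U_tv(0)$. Suppose that $E\log|v(1)|>0$ whenever $(\pi(0),v(0))$ is
distributed according to an invariant law of $(\pi,v/|v|)$. Then for some $T$
\begin{equation}\label{uea}
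E\log|U_T(p)v|>1\qquad\text{for all }p\in\PP,\ v\in\TT,\ |v|=1.
\end{equation}
For any model satisfying \eqref{uea} there is $c>0$ such that, for all $p$, all
$v\ne0$ and all $p'\ne p$,
\begin{gather}
\liminf_{t\to\infty}\frac1t\log|U_t(p)v|\ge c\quad\text{a.s.},\label{lyap}\\
\liminf_{t\to\infty}\frac1t\int_0^tE|\va_s(p)-\va_s(p')|^2ds\ge c.\label{apart}
\end{gather}
\end{lem}
\proof The process $(\pi,v/|v|)$ is Feller on a compact space, and the drift of
$\log|v|$ is a continuous function of it. If \eqref{uea} failed for every $T$, a
limit of occupation measures would be an invariant law with nonpositive mean
drift. This proves \eqref{uea}. The strong law for martingales then gives
\eqref{lyap}.

Since $S$ is quadratic, $\Delta_t=\va_t(p)-\va_t(p')$ solves
$d\Delta=d\UU\,\Delta$ with $\pi$ replaced by the midpoint of the two solutions.
So $E\log(|\Delta_T|/|\Delta_0|)$ is bounded below, and by \eqref{uea} it exceeds
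$\frac12$ when $|\Delta_0|\le c$. Summing over $n$ steps,
\[
\log(2/|\Delta_0|)\ge\frac n2-C\sum_{j<n}P(|\Delta_{jT}|>c).
\]
As $E|\Delta_{t+s}|^2\ge cE|\Delta_t|^2$ for $s\le T$, we get \eqref{apart}. \qed

\section{Rare Switching and Stretching of Curves}
In this section $m=6$. For $i\ne j$ put $\lambda^0_{ij}=c_{ij}\mu_j$, where
$\mu_1=\mu_6=1$, the other $\mu_j$ equal $\epsilon$, and $c_{ij}$ is $10$ if $i-j$
is even and $\epsilon$ otherwise. The rate matrix $\Lambda^0$ so defined is
reversible. Fix $\epsilon>0$ so small that
\begin{equation}\label{parity}
e^{\Lambda^0}(i,1)\ge0.99\ \text{ for odd }i,\qquad
e^{\Lambda^0}(i,6)\ge0.99\ \text{ for even }i .
\end{equation}
We first show that, under rare switching, the flow presses the whole simplex
onto the broken line joining consecutive vertices.

\begin{lem}\label{collapse}
Let $\Lambda=\alpha\Lambda^0$, $d=1$, $b_i=i$ and $T=1/\alpha$. With probability
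tending to one as $\alpha\to0$,
\begin{equation}\label{line}
\min\big(\va^i_T(p),\va^k_T(p)\big)<10^{-4}\qquad
\text{for all }p\in\PP\text{ and }k\ge i+2 .
\end{equation}
\end{lem}
\proof Put $L=\log(1/\alpha)$. By the flow property it suffices to treat $T=3L$.
We show that, for small $\alpha$, \eqref{line} holds whenever
$\sup_{[0,3L]}|W|\le L^{2/3}$. Suppose that it fails along a sequence
$\alpha\to0$, for fixed indices $i_0$ and $k_0\ge i_0+2$.

Let $\xi_i(t)=L^{-1}\log(\rho_i/\max_j\rho_j)(Lt)$, which equals
$L^{-1}\log\pi^i(Lt)+o(1)$. By \eqref{ode},
\[
\frac{d}{dt}\log\rho_i=-\tfrac12(i-b\pi)^2+O(\alpha)
+\alpha^{1+o(1)}\max_{j\ne i}\frac{\rho_j}{\rho_i}.
\]
The last term is nonnegative. It forces $\xi_i(t)\ge-1-o(1)$ for $t\ge1/L$, and
it tends to zero where $\xi_i$ stays above a constant greater than $-1$. Hence,
along a subsequence, the $\xi_i$ converge locally uniformly on $(0,3]$ to
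Lipschitz functions with values in $[-1,0]$, denoted by the same letters, and
$b\pi(L\,\cdot)$ converges weakly to some $\chi$. Let $j_-(t)$ and $j_+(t)$ be the
least and the greatest $j$ with $\xi_j(t)=0$. Almost everywhere we have
$j_-\le\chi\le j_+$, $\dot\xi_{j_\pm}=0$, and
\begin{equation}\label{trop}
\dot\xi_i-\dot\xi_j\ge(i-j)\Big(\chi-\frac{i+j}2\Big)\qquad\text{if }\xi_j>-1 .
\end{equation}
Taking $i=j_+$ shows that $\dot\xi_j<0$ if $j>j_+$ and $\xi_j>-1$. Thus
$\max_{j\ge k_0}\xi_j$ cannot rise from a negative value to zero. It is zero at
time $3$, so $j_+\ge k_0$ throughout. Likewise $j_-\le i_0$ throughout.

Applying \eqref{trop} to $j_-,j_+$ in both orders gives $\chi=(j_-+j_+)/2$. For
$i=i_0+1$ and $j=j_-$ it then gives
$\dot\xi_i\ge(i-j_-)(j_+-i)/2\ge\frac12$. This is impossible on an interval of
length $3$ for a function with values in $[-1,0]$. \qed

\begin{lem}\label{horse}
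There is a regular reversible model with $m=d=6$ for which $\sup_pF_n(p)$ is
unbounded.
\end{lem}
\proof Fix $\alpha$, with $T=1/\alpha$ an integer, so that \eqref{line} has
probability greater than $0.9$. Append five small rows to $b$ to make the model
regular. By continuity of the flow in $b$, the probability remains greater than
$0.9$.

Call a $C^1$ curve in $\PP$ a \emph{crossing} if the odd modes have mass at least
$0.99$ at one end and at most $0.01$ at the other. Put $\iota(p)=\sum_i i\,p^i$.
We have $E\va_T(p)=e^{T\Lambda^*}p$. So, by \eqref{parity}, the first end $p$ of
a crossing satisfies $E\va_T^1(p)\ge0.98$. Hence $E[\iota(\va_T(p))-1]\le0.1$ and
$P(\iota(\va_T(p))<2)\ge0.9$. Similarly the other end has $\iota(\va_T)>5$ with
probability at least $0.9$.

With probability at least $0.7$, therefore, \eqref{line} holds and $\iota$ takes
the values $2,3,4,5$ successively along the image curve. A point of the image
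has mass at most $4\cdot10^{-4}$ outside two adjacent modes. If $\iota$ equals an
integer $j$ there, the point has mass at least $0.99$ at $j$. The image thus
contains three crossings with disjoint parameter intervals, apart from their
ends.

Let $l_n$ be the infimum, over all crossings, of the expected length of the
image under $\va_{nT}$. Conditioning at time $T$ gives $l_{n+1}\ge2.1\,l_n$, and
$l_0>0$. Finally $l_n\le C\sup_pF_{nT}(p)$. \qed

We also need the growth to be slower than the contraction in Lemma
\ref{contract}.

\begin{theo}\label{amp}
There are a regular reversible model with $m=d=6$ and numbers $0<s_0<1<s_1$,
$T_0>0$ and $\omega'<\omega$ such that, for all $p$, $v$ and $t$,
\begin{equation}\label{growth}
E|U_{T_0}(p)v|^{s_0}\ge16|v|^{s_0},\qquad \|U_t(p)\|_{s_1}\le Ce^{\omega't}.
\end{equation}
\end{theo}
\proof In the model of Lemma \ref{horse} replace $b$ by $\beta b$, with
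$0<\beta\le1$. This does not change $\omega$. Let $I_1$ be the set of $\beta$ such
that $\inf_{p,|v|=1}E|U_nv|>1$ for some $n$. Let $I_2$ be the set of $\beta$ such
that $\sup F_n<e^{\omega n}$ for some $n$. Both sets are open. By Lemma
\ref{irred} they cover $(0,1]$, and $1\in I_1$. Small $\beta$ belong to $I_2$,
since $U_n=e^{n\Lambda^*}$ at $\beta=0$. By connectedness some $\beta$ lies in
both. For this $\beta$ the two strict inequalities persist for moments of order
close to one. Iterating them by the Markov property gives \eqref{growth}. \qed

\section{A Linear System with Isotropic Noise}
From now on $(\Lambda,b)$ is the model of Theorem \ref{amp}. Let $p(t)$ solve
\eqref{flow}, define $\UU$ and $\cA$ along it, and let $B_1,\ldots,B_5$ be
independent Wiener processes in $\RR^6$, independent of $W$. For $j=1,\ldots,5$
consider
\begin{equation}\label{sys}
\begin{aligned}
dy&=d\UU\,y,\\
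dh_j&=d\cA\,h_j+h_j\,d\UU^*+d\UU\,h_j\,d\UU^*+S(p)\,dB_j\,y^*,\\
dw_j&=d\cA\,w_j-Q_p(h_j)\,dt-(h_j+h_j^*)b^*dW+S'_p(y)\,dB_j,\\
da_j&=bw_j\cdot dW+y\cdot dB_j .
\end{aligned}
\end{equation}
Here $y,w_j\in\TT$, $a_j\in\RR$, and $h_j$ is a matrix in $\TT\otimes\TT$. The
linear map $Q_p$ is defined by $Q_p(gv^*)=S_p'(v)b^*bg$, and
$d\UU\,h_j\,d\UU^*$ is an It\^o correction. In Section 5, $a$ will be the
perturbation of the belief about the slow chain. We write
\[
q_j=(w_j,h_j),\quad z=(y,q),\quad \zeta=(a,z),\quad N=|\zeta|,\quad x=|z|/N .
\]
A hat denotes division by $N$. Constants in this section do not depend on the
initial values.

When $y=0$, each row $(a_j,q_j)$ solves the same homogeneous equation, which
involves only $W$. Let $M_{t,T}$ be its fundamental matrix.

\begin{lem}\label{hom}
A single row $(a,q)$ solving the homogeneous equation has the following
properties.\\
(i) $\|q(t)\|_{s_1}\le Ce^{-ct}|q(0)|$ and
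$\|\sup_t|a(t)-a(0)|\|_{s_1}\le C|q(0)|$.\\
(ii) If $a(0)>0$ and $|q(0)|\le Ka(0)$, then
$P(\inf_ta(t)\ge a(0)/2)\ge c_K>0$.\\
(iii) $Ea(1)^2\ge c\,(a(0)^2+|q(0)|^2)$.
\end{lem}
\proof (i) We have $h(t)=A_th(0)U_t^*$. Conditioning at time $1$, Lemma
\ref{contract} and \eqref{growth} give
$\|h(t)\|_{s_1}\le Ce^{-(\omega-\omega')t}|h(0)|$. Variation of constants over
unit intervals and the Markov property give
\[
\|w(n)\|_{s_1}\le Ce^{-\omega n}|w(0)|
+C\sum_{l<n}e^{-\omega(n-l)}\|h(l)\|_{s_1}.
\]
This proves the first bound. The oscillation of $a$ on $[n,n+1]$ has
$L^{s_1}$ norm at most $C\|q(n)\|_{s_1}$, and summation gives the second.

(ii) Stop the uniformly integrable martingale $a$ when it reaches $a(0)/2$, and
let $P_0$ be the probability that it never does. Optional stopping and H\"older's
inequality give $(1-P_0)/2\le CKP_0^{1-1/s_1}$.

(iii) By compactness it suffices to show that $Ea(1)^2=0$ forces a zero initial
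value. In that case $a(0)=0$ and $bw=0$ on $[0,1]$, so $w=0$ there. The martingale
part of $w$ then shows that $h$ is antisymmetric. All terms in the equation for
$h$ preserve antisymmetry except $-Hh\,dt$, where $H=S(p)b^*b$. Hence $Hh=hH^*$.

If $H$ has distinct eigenvalues on $\TT$, this makes $h$ diagonal in an
eigenbasis, hence symmetric, hence zero. The discriminant of $H$ is a polynomial
in $p$. It is not identically zero: for $p^i$ proportional to $\epsilon^i$, the
min-max principle shows that the eigenvalues have the orders
$\epsilon,\ldots,\epsilon^5$ as $\epsilon\to0$. Since $p(1)$ has a density,
$h(1)=0$ a.s., and so $h(0)=0$. \qed

Let $G_t$ be the coefficient of $dB_j$ in the equation for $(a_j,q_j)$. It does
not depend on $j$, and $|G_t|\le C|y(t)|$. Given $W$, the five rows at time $T$
are independent Gaussian vectors, with means $\mu_j(T)=M_{0,T}(a_j,q_j)(0)$ and a
common covariance. Define the $\FF^W$-adapted processes
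\[
\Sigma(T):=\sum_j\mu_j(T)\mu_j(T)^*+\int_0^TM_{t,T}G_tG_t^*M_{t,T}^*\,dt,
\qquad \NN^2:=|y|^2+\tr\Sigma .
\]
The integral is that common covariance. Let $k_{t,T}$ be the $a$-row of
$M_{t,T}G_t$. As a function of $T$ it is a martingale starting from $y(t)^*$.

\begin{lem}\label{nodrop}
Let $N(0)=1$. Then\\
(i) $E[N(t)^{-2}\mid W]\le\NN(t)^{-2}$;\\
(ii) $P(\inf_t\NN(t)\le u)\le Cu^c$ for all $u>0$.
\end{lem}
\proof (i) For $Z$ Gaussian in $\RR^5$ with mean $\mu$ and identity covariance,
\[
E|Z|^{-2}=\int_0^1t^2e^{-|\mu|^2(1-t^2)/2}dt
\le\int_0^1te^{-(1+|\mu|^2)(1-t^2)/2}dt\le\frac1{1+|\mu|^2}.
\]
Apply this, after scaling, to each coordinate of the rows, viewed as a vector
indexed by $j$. Then add the results, using that $\xi\mapsto1/E[\xi^{-1}]$ is
superadditive on nonnegative random variables.

(ii) It suffices to show that, after any $\FF^W$-stopping time $\tau$, we have
$\inf_{t\ge\tau}\NN(t)>c\,\NN(\tau)$ with conditional probability at least $c$.
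The claim then follows by iteration at the hitting times of $c,c^2,\ldots$.

Normalize $\NN(\tau)=1$ and let $\gamma$ be the $(a,a)$ entry of
$\Sigma(\tau+1)$. By Lemma \ref{hom}(iii) and the martingale property of $k$, its
conditional mean is at least $c\tr\Sigma(\tau)+c|y(\tau)|^2=c$. The suprema of
$\NN$ and $1/\NN$ on $[\tau,\tau+1]$ have bounded moments. So, with probability at
least $c$, we have $\gamma\ge c$ and $c\le\NN\le C$ on this interval.

Let $\xi$ be the $a$-column of $\Sigma(\tau+1)$ divided by $\sqrt\gamma$. Then
$\Sigma(\tau+1)\ge\xi\xi^*$, $|\xi|\le C$, and the $a$-component of $\xi$ is
$\sqrt\gamma$. Hence $\NN(t)\ge|M_{\tau+1,t}\xi|$ for $t\ge\tau+1$. By Lemma
\ref{hom}(ii), this stays above $\sqrt\gamma/2$ with probability at least $c$.
\qed

\begin{theo}\label{limit}
Let $N(0)=1$. There are constants $c,C,T_1,x_*>0$ such that\\
(i) $E\log N(T)\ge c\int_0^TE|\hat y(t)|^2dt-Cx(0)$ for every $T$;\\
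(ii) $E|\hat q(T_1)|\le\frac12x(0)+C|y(0)|$;\\
(iii) $E|\hat y(T_0)|\ge2|y(0)|$ if $x(0)\le x_*$.
\end{theo}
\proof Let $\mu^a(t)\in\RR^5$ collect the $a$-components of the $\mu_j(t)$, and put
$R=x(0)+\sup_t|\mu^a(t)-a(0)|$. By Lemma \ref{hom}(i),
\begin{equation}\label{R}
\NN(t)\ge|\mu^a(t)|\ge1-R,\qquad\|R\|_{s_1}\le Cx(0).
\end{equation}

(i) Put $\underline k_t=\inf_{T\ge t}|k_{t,T}|$. Lemma \ref{hom}(ii), applied to
the initial row $G_ty(t)/|y(t)|$, gives
$E[\underline k_t^2\mid\FF_t^W]\ge c|y(t)|^2$. Define
\[
I(t)=\frac12\int_0^t\underline k_s^2\,ds,\qquad
Y=\inf_t\big(\NN(t)^2-I(t)\big).
\]
Since $\NN^2\ge|\mu^a|^2+2I$, we have $Y\ge\inf|\mu^a|^2$ and
$1\ge Y\ge\frac12\inf\NN^2$. On $\{R\le\frac12\}$ the first bound gives
$\log Y\ge-4R$. By the second bound and Lemma \ref{nodrop}(ii), $\log Y$ has
bounded moments of all orders. H\"older's inequality therefore gives
\[
E\log Y\ge-4ER-CP(R>\tfrac12)^{1/s_1}\ge-Cx(0).
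\]
Next, $Y+I(t)\le\NN(t)^2$ for all $t$, so that
\[
\log\NN(T)^2\ge\log Y+\int_0^T\frac{dI(t)}{Y+I(t)}
\ge\log Y+\int_0^T\frac{\underline k_t^2}{2\NN(t)^2}\,dt .
\]
Take expectations, conditioning on $\FF_t^W$ inside the integral. Lemma
\ref{nodrop}(i) gives $E[|y|^2/\NN^2]\ge E|\hat y|^2$ and, by Jensen's
inequality, $E\log N\ge E\log\NN$. This proves (i).

(ii) For $u<\frac12$, \eqref{R} and Lemma \ref{nodrop}(ii) give
$P(\inf\NN\le u)\le C\min(x(0)^{s_1},u^c)$. As $s_1>1$, we can fix $u$ so that
this is at most $x(0)/4$ for all initial values. Write
$q=E[q\mid W]+\tilde q$. We have $E[|\tilde q(T)|/N(T)]\le C_T|y(0)|$. By Lemmas
\ref{hom}(i) and \ref{nodrop}(i),
\[
E|\hat q(T)|\le\tfrac14x(0)+Cu^{-1}e^{-cT}x(0)+C_T|y(0)| .
\]
Choose $T=T_1$ large.

(iii) By \eqref{growth} and Jensen's inequality, $E|y(T_0)|\ge16|y(0)|$. Also
$\|y(T_0)\|_2\le C|y(0)|$ and $\|1/N(T_0)-1\|_2\le Cx(0)$. \qed

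\section{Product Model and Lyapunov Exponent}
For small $\delta>0$ put
\[
\ve=\delta^{1+s_0},\qquad\kappa=\delta^{(1-s_0)/4},
\]
so that $\delta=\kappa^2\sqrt\ve$ and $\sqrt\ve\le\kappa$. Let $\sigma(t)$ take
values in $\{1,\ldots,6\}$ and be redrawn uniformly at rate $\ve$, independently
of the motion of $\theta$. The \emph{product model} has the 36 modes
$(\sigma,i)$. Its drift in mode $(\sigma,i)$ is
$(b_i,\delta1_{(\sigma,i)})\in\RR^6\times\RR^{36}$, where $1_{(\sigma,i)}$ is a
unit vector. Its innovation is written $(W,B)$, with $B=(B^1,\ldots,B^6)$.

Write the filter as $\pi^{\sigma,i}=r_\sigma p_\sigma^i$, with $r$ and the
$p_\sigma$ probability vectors, and put $\bar p=\sum_\sigma r_\sigma p_\sigma$.
It\^o's formula gives
\begin{align}
dr_\sigma&=\ve(\tfrac16-r_\sigma)dt+r_\sigma\,b(p_\sigma-\bar p)\cdot dW
+\delta r_\sigma\Big(p_\sigma\cdot dB^\sigma-\sum_lr_lp_l\cdot dB^l\Big),
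\label{r}\\
d\bar p&=\Lambda^*\bar p\,dt+S(\bar p)b^*dW
+\delta\sum_\sigma r_\sigma\big(D(p_\sigma)-\bar pp_\sigma^*\big)dB^\sigma,
\label{pbar}\\
dp_\sigma&=\Lambda^*p_\sigma dt+\frac{\ve}{6r_\sigma}(\bar p-p_\sigma)dt
+S(p_\sigma)b^*\big(dW-b(p_\sigma-\bar p)dt\big)\nonumber\\
&\qquad+\delta S(p_\sigma)\big(dB^\sigma-\delta(1-r_\sigma)p_\sigma dt\big).
\label{psig}
\end{align}
We use the coordinates $(r,\bar p,g)$, where
$g_\sigma=p_\sigma-\frac16\sum_lp_l$. Thus
$p_\sigma=\bar p+g_\sigma-\sum_lr_lg_l$.

Let $\pi'(t)\ne0$ be a tangent vector carried by the flow of the product model,
and let primes denote derivatives along it. Until Theorem \ref{main} we assume
that $(\pi,\pi'/|\pi'|)$ is stationary. All estimates are uniform in small
$\delta$ and in the choice of the invariant law. Let $\tau$ be the first time at
which $\max_\sigma|r_\sigma-\frac16|\ge\kappa$ or $|g|\ge\sqrt\ve$.

\begin{lem}\label{typical}
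For every $T$ and $n$, $P(\tau\le T)=O(\delta^n)$.
\end{lem}
\proof Put $\Gamma=\pi-r\otimes\bar p$ and $L=\log^2(1/\delta)$. Realize $\pi$ as
the filter with prior $\pi(0)$. Let $\pi^0$ be the conditional law of the mode at
time $L$ given only the first six coordinates of the observation. Given these
coordinates and $\sigma(0)$, the variables $\sigma(L)$ and $\theta(L)$ are
independent. By Lemma \ref{contract}, the conditional law of $\theta(L)$ changes
by at most $Ce^{-\omega L}$ with $\sigma(0)$. So $\pi^0$ is within
$Ce^{-\omega L}$ of a product measure.

Let $Z$ be the Girsanov density which removes the drift of the other 36
coordinates on $[0,L]$. By Bayes' formula,
$|\pi(L)-\pi^0|\le2E[|Z-1|\mid\FF_L^X]$, and $\|Z-1\|_s\le C_s\delta\sqrt L$.
By stationarity, $\|\Gamma\|_s\le C_s\delta\log(1/\delta)$ for every $s$.
Variation of constants in \eqref{r} and Burkholder's inequality now give
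\[
\|r_\sigma-\tfrac16\|_s\le C_s\ve^{-1/2}\delta\log(1/\delta)
=C_s\kappa^2\log(1/\delta).
\]
When $r$ is close to uniform, $|g|\le C|\Gamma|$. Both moment bounds are smaller
than the thresholds defining $\tau$ by a power of $\delta$. Apply Markov's
inequality, with $s$ large, on a time grid of mesh $\delta^4$. Between grid
points use Burkholder's inequality, as $\pi$ has bounded coefficients. \qed

Define
\[
a=6r',\qquad y=\delta\bar p',\qquad w_\sigma=g_\sigma',\qquad
h_\sigma=g_\sigma(\bar p')^*,\qquad
\tilde B^\sigma=B^\sigma-\tfrac16\sum_lB^l .
\]
The families $a$, $w$, $h$ and $\tilde B$ sum to zero over $\sigma$. We express
them in an orthonormal basis of the zero-sum subspace of $\RR^6$. This gives five
rows $(a_j,w_j,h_j)$ and five independent Wiener processes $B_j$. Define
$q,z,\zeta,N,x$ as in Section 4.

\begin{lem}\label{errors}
Before $\tau$, the process $\zeta$ solves \eqref{sys} with $p=\bar p$, up to the
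following additional terms. For $z$, their drift and diffusion coefficients are
$O(\kappa|z|+\ve|a|)$. For $a$, the drift is $-\ve a$ and the diffusion
coefficient is $O(\kappa|z|+\sqrt\ve|a|)$. More precisely, for $y$,
\begin{equation}\label{seed}
dy=d\UU\,y+\frac{\delta^2}6S(\bar p)\sum_ja_jdB_j
+O\big(\delta|y|+\delta^2|w|+\delta^2\kappa|a|\big)dB .
\end{equation}
\end{lem}
\proof We have $(p_\sigma-\bar p)'=w_\sigma+O(\kappa|w|+|g||a|)$. The claims for
$a$ and $y$ follow by differentiating \eqref{r} and \eqref{pbar}. From
\eqref{psig},
\begin{equation}\label{g}
dg_\sigma=d\cA\,g_\sigma+\delta S(\bar p)\,d\tilde B^\sigma+d\mathcal R_\sigma .
\end{equation}
Each coefficient of $\mathcal R_\sigma$ is a sum of terms $g\otimes g$,
$\delta g$, $\ve g$ and $\delta^2$, multiplied by smooth functions of
$(r,\bar p,g)$. Differentiating the first two terms of \eqref{g} gives exactly
the equation for $w$ in \eqref{sys}. The derivative of the remainder is at most
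\[
C\sqrt\ve\,|w|+C(|g|^2+\delta|g|+\ve|g|+\delta^2)(|a|+|\bar p'|).
\]
Since $|g||\bar p'|=|h|$ and $\delta|\bar p'|=|y|$, this is
$O(\sqrt\ve|z|+\ve|a|)$.

Finally apply the product rule to $h_\sigma$. The first two terms of \eqref{g},
together with $d\UU\,\bar p'$, give the equation for $h$ in \eqref{sys}. The terms
containing $\mathcal R_\sigma$ are bounded as above. The others contain the
coefficient of $dB$ in $d\bar p'$, and are at most
$C(|g|+\delta)\,\delta(|a|+|\bar p'|+|w|)=O(\sqrt\ve|z|+\ve|a|)$. \qed

Let $\nu$ be the law of $(\bar p,\hat\zeta)$ and put
$\bar x=\langle\nu,x\rangle$. Let $P_t$ be the transition semigroup of
$(p,\hat\zeta)$ under \eqref{sys}, and let $\Phi(p,\hat\zeta)$ be the drift of
$\log N$ under \eqref{sys}.

\begin{lem}\label{transfer}
Let $f$ be one of $|\hat y|$, $|\hat y|^2$, $|\hat q|$ and $\Phi$. Then, uniformly
for $t$ in a bounded interval,
\begin{equation}\label{inv}
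\langle\nu,P_tf\rangle=\langle\nu,f\rangle+O(\kappa\bar x+\ve).
\end{equation}
Moreover
\begin{equation}\label{expo}
E\log\frac{|\pi'(1)|}{|\pi'(0)|}=\langle\nu,\Phi\rangle+O(\kappa\bar x+\ve).
\end{equation}
\end{lem}
\proof If $\zeta$ has drift $\mathsf f$ and diffusion matrix $\mathsf g$, then at
$N=1$ the drift of $\log N$ is
\begin{equation}\label{ito}
\zeta\cdot\mathsf f+\tfrac12\tr(\mathsf g\mathsf g^*)-|\mathsf g^*\zeta|^2 .
\end{equation}
In \eqref{sys} all coefficients are linear in $z$, and $a$ has no drift. So
$\Phi$ is a polynomial which vanishes at $z=0$. Consequently, between two points,
each $f$ varies by at most
$C|\Delta\hat z|+C|\hat z|(|\Delta p|+|\Delta\hat\zeta|)$.

Condition on the state at time $0$ and normalize $N(0)=1$. Let $(p,\zeta^0)$ solve
\eqref{flow} and \eqref{sys} from $(\bar p(0),\zeta(0))$, with the same noises.
The equation for $z^0$ does not involve $a^0$. Lemma \ref{errors} and Gronwall's
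inequality therefore give, in every $L^s$ and up to time $t\wedge\tau$,
\[
\bar p-p=O(\delta),\quad \zeta-\zeta^0=O(\kappa),\quad
z^0=O(x(0)),\quad z-z^0=O(\kappa x(0)+\ve).
\]
Also $1/|\zeta|$ and $1/|\zeta^0|$ have bounded moments. With Lemma \ref{typical}
and stationarity, this gives \eqref{inv}.

We have $c\delta\le N/|\pi'|\le C/\min_\sigma r_\sigma$. Variation of constants in
\eqref{r} shows that $\ve/r_\sigma$ has bounded moments. So $\log(N/|\pi'|)$ is
stationary with $L^2$ norm $O(\log(1/\delta))$, and the left side of
\eqref{expo} equals $E\log(N(1)/N(0))$. By Lemma \ref{typical} we may stop at
$\tau$, at a cost $O(\ve)$. Before $\tau$, \eqref{ito} and Lemma \ref{errors} show
that the drift of $\log N$ is $\Phi+O(\kappa x^2+\sqrt\ve\,x+\ve)$. This proves
\eqref{expo}. \qed

The next lemma shows that bursts are much more frequent than switches of the
slow chain. This is where $s_0<1$ is used.

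\begin{lem}\label{bursts}
We have $\bar x\ge c\delta^{2s_0}$. In particular
$\kappa\bar x+\ve=o(\bar x)$ as $\delta\to0$.
\end{lem}
\proof Condition on a state at time $0$ with $N(0)=1$ and $x(0)\le x_1$, where
$x_1\le\frac12$ is chosen below. By \eqref{seed} and the comparison in the
previous proof, on $\{\tau>T_0\}$ we have, in every $L^s$,
\begin{gather*}
\hat y(T_0)=U_{T_0}y(0)+\delta^2\Xi+O\big((\kappa+x_1)(|y(0)|+\delta^2)\big),\\
\Xi:=\frac16\sum_ja_j(0)\,U_{T_0}\int_0^{T_0}U_t^{-1}S(p(t))\,dB_j .
\end{gather*}
Given $W$, the vector $\Xi$ is a nonzero centred Gaussian, and
$E|\Xi|^{s_0}\ge c$ by compactness. For any vector $u$ we have
$\max_\pm|u\pm\delta^2\Xi|\ge\max(|u|,\delta^2|\Xi|)$. Symmetry and
\eqref{growth} thus give
\[
E|U_{T_0}y(0)+\delta^2\Xi|^{s_0}\ge4|y(0)|^{s_0}+c\delta^{2s_0}.
\]
Fix $x_1$ small enough to absorb the error term. For small $\delta$ we obtain
\[
E\big[|\hat y(T_0)|^{s_0}\mid\FF_0\big]\ge|\hat y(0)|^{s_0}+c\delta^{2s_0}
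-CP(\tau\le T_0\mid\FF_0)^{1/2}.
\]
On $\{x(0)>x_1\}$ the quantity $|\hat y|^{s_0}$ decreases by at most one. Its mean
change is zero, by stationarity. Hence, by Lemma \ref{typical},
$\nu(x>x_1)\ge c\delta^{2s_0}$. \qed

\begin{theo}\label{main}
There is a regular reversible model with $m=36$ and $d=42$ such that it, and
every model sufficiently close to it, has the following properties for some
$c>0$.\\
(i) For every $p\in\PP$ and every nonzero $v\in\TT$, almost surely
\[
\liminf_{t\to\infty}\frac1t\log|U_t(p)v|\ge c .
\]
(ii) For all $p\ne p'$,
\[
\liminf_{t\to\infty}\frac1t\int_0^tE|\va_s(p)-\va_s(p')|^2ds\ge c .
\]
(iii) Let $\theta$ be stationary on $\RR$, and let $\pi(t)$ be the law of
$\theta(t)$ given the increments of $X$ on $(-\infty,t]$. Then $\pi(0)$ is not
almost surely equal to any measurable function of the increments of the
innovation on $\RR$.
\end{theo}
\proof Consider the product model and an invariant law as above. By Lemma
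\ref{bursts}, the errors in Lemma \ref{transfer} are $o(\bar x)$. Theorem
\ref{limit}(ii) and \eqref{inv} give
\[
\langle\nu,|\hat q|\rangle\le\tfrac12\bar x+C\langle\nu,|\hat y|\rangle+o(\bar x).
\]
Since $x\le|\hat y|+|\hat q|$, it follows that
$\bar x\le C\langle\nu,|\hat y|\rangle$. Theorem \ref{limit}(iii) and \eqref{inv}
give
$\langle\nu,|\hat y|\rangle\ge2\langle\nu,|\hat y|1_{\{x\le x_*\}}\rangle-o(\bar x)$.
Hence, by the Cauchy--Schwarz inequality,
\[
\langle\nu,|\hat y|\rangle\le2\langle\nu,|\hat y|1_{\{x>x_*\}}\rangle+o(\bar x)
\le2\big(\langle\nu,|\hat y|^2\rangle\,\bar x/x_*\big)^{1/2}+o(\bar x).
\]
Together these show that $\langle\nu,|\hat y|^2\rangle\ge c\bar x$. Now Theorem
\ref{limit}(i) and \eqref{inv} give, for each fixed $T$,
\begin{align*}
T\langle\nu,\Phi\rangle&=\int_0^T\langle\nu,P_t\Phi\rangle\,dt+o(\bar x)\\
&\ge c\int_0^T\langle\nu,P_t|\hat y|^2\rangle\,dt-C\bar x+o(\bar x)
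\ \ge\ (cT-C+o(1))\,\bar x ,
\end{align*}
where $c$ and $C$ do not depend on $T$. Choose $T$ large and then $\delta$ small.
By \eqref{expo}, the hypothesis of Lemma \ref{crit} holds, so the product model
satisfies \eqref{uea}.

Condition \eqref{uea} is open in $(\Lambda,b)$. The product chain is reversible.
Adding jumps to its stationary law at a small rate keeps it reversible and makes
the model regular. Lemma \ref{crit} gives (i) and (ii) for this model and for all
nearby ones.

For (iii), let $\mu$ be the law of $\pi(0)$. It is not a point mass, since the
noise in \eqref{flow} is nondegenerate in the interior of $\PP$. Let
$\mathcal W_t$ be generated by the increments of the innovation after time $-t$.
Then $\pi(-t)$ is independent of $\mathcal W_t$, and $\pi(0)$ is its image under
the flow. Therefore
\begin{equation}\label{var}
E\big|\pi(0)-E[\pi(0)\mid\mathcal W_t]\big|^2
=\frac12\iint E|\va_t(p)-\va_t(p')|^2\,\mu(dp)\,\mu(dp').
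\end{equation}
The left side decreases to $E|\pi(0)-E[\pi(0)\mid\mathcal W_\infty]|^2$. Average
over $t$ and apply (ii) and Fatou's lemma. The limit is at least
$\frac c2\,(\mu\otimes\mu)(p\ne p')$, which is positive. \qed

\begin{rem}
The same model satisfies Lemma \ref{contract}. So the observations on $[-t,0]$
determine $\pi(0)$ to within $Ce^{-\omega t}$, whereas the entire innovation
process leaves a positive mean square error.
\end{rem}

\section{Conclusion}
Marginalization preserves the law of the continuous component, but it can
create a sensitivity to initial conditions which the switching diffusion does
not have. This does not affect the variance inequality of \cite{GL}, which
depends only on transition laws. It concerns procedures that compare runs
driven by the same noise over long times.

Our proof gives no useful lower bound on the exponent. We do not know whether a
scalar observation suffices, nor the least number of modes for which Theorem
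\ref{main} holds. The following example shows that at least three are needed.

\begin{ex}
Let $m=2$ and $\lambda_{12}+\lambda_{21}>0$. Equation \eqref{flow} is then
one-dimensional, so two solutions with the same $W$ stay ordered. Their
difference keeps its sign, and taking expectations gives
\[
E|\va_t(p)-\va_t(p')|=e^{-(\lambda_{12}+\lambda_{21})t}|p-p'|
\]
for every $b$. By \eqref{var}, the stationary filter is a function of its
innovations.
\end{ex}

\begin{thebibliography}{99}
\bibitem{AM} D.~F. Allinger and S.~K. Mitter, New results on the innovations
problem for non-linear filtering, \emph{Stochastics} 4 (1981), 339--348.
\bibitem{AZ} R. Atar and O. Zeitouni, Lyapunov exponents for finite state
nonlinear filtering, \emph{SIAM J. Control Optim.} 35 (1997), 36--55.
\bibitem{BCL} P. Baxendale, P. Chigansky and R. Liptser, Asymptotic stability of
the Wonham filter: ergodic and nonergodic signals, \emph{SIAM J. Control Optim.}
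43 (2004), 643--669.
\bibitem{BH} P. Baxendale and T.~E. Harris, Isotropic stochastic flows,
\emph{Ann. Probab.} 14 (1986), 1155--1179.
\bibitem{BS} P. Baxendale and D.~W. Stroock, Large deviations and stochastic
flows of diffeomorphisms, \emph{Probab. Theory Related Fields} 80 (1988),
169--215.
\bibitem{CF} S.~N. Cohen and E. Fausti, Exponential contractions and robustness
for approximate Wonham filters, arXiv:2305.02256.
\bibitem{DH} B. Derrida and H.~J. Hilhorst, Singular behaviour of certain
infinite products of random $2\times2$ matrices, \emph{J. Phys. A} 16 (1983),
2641--2654.
\bibitem{GL} A. Goswami and F. Le Gland, Marginalization for rare event
simulation in switching diffusions, arXiv:1412.5752.
\bibitem{HJS} S. Habib, K. Jacobs and K. Shizume, The quantum emergence of
chaos, arXiv:quant-ph/0412159.
\bibitem{HL} A. Heunis and V. Lucic, On the innovations conjecture of nonlinear
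filtering with dependent data, \emph{Electron. J. Probab.} 13 (2008),
2190--2216.
\bibitem{LJ} Y. Le Jan, On isotropic Brownian motions, \emph{Z. Wahrsch. Verw.
Gebiete} 70 (1985), 609--620.
\bibitem{TS} B.~S. Tsirelson, An example of a stochastic differential equation
having no strong solution, \emph{Theory Probab. Appl.} 20 (1975), 416--418.
\bibitem{VH} R. van Handel, On the exchange of intersection and supremum of
$\sigma$-fields in filtering theory, arXiv:1009.0507.
\end{thebibliography}

\end{document}
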